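# On the Uniqueness of Non-Rigid Structure from Motion without a Shape Model: Proof of the Model-Free ACS Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Model-Free ACS Reconstruction Theorem

Let $A=[A_1,\dots,A_K]$ be an unknown dictionary whose blocks $A_k\in\mathbb R^{n\times3}$ are 3D shapes, with one row per landmark. A code $c\in\mathbb R^K$ produces the shape $A(c)=A(c\otimes I_3)=\sum_k c_kA_k$. The codes range over an unknown set $\mathcal C\subset\mathbb R^K\setminus\{0\}$ of dimension $d$.

For example, the codes $(1,\cos\theta,\sin\theta)$ describe a periodic deformation with $K=3$ and $d=1$. Other choices give low-rank shapes, unions of subspaces and sparse shapes. For a neural decoder, $\mathcal C$ is the set of activations of the last hidden layer and $A$ is the output layer. We ask only that $\mathcal C$ be *tame*, meaning definable in an o-minimal structure on the real field [16]. Semialgebraic sets are tame, and so are their images under networks with ReLU, sigmoid or tanh units [17].

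The object has $P$ landmarks. It is moved by an unknown pose $g\in G$ and observed by one of two cameras $\pi$.

- *Orthographic camera, $P\ge4$.* One landmark is placed at the origin and its row is dropped, so $n=P-1$. Here $G=SO(3)$, and $\pi$ keeps the first two columns. We write $Y\simeq X$ if $Y\in\{X,XD\}$, where $D=\operatorname{diag}(1,1,-1)$ reverses depth. Put $d_P=2P-6$.
- *Calibrated pinhole camera, $P\ge7$.* Here $n=P$, the group $G=SE(3)$ acts by $Xg=XR+\mathbf 1t^T$, and $\pi$ scales each row to unit length. We write $Y\simeq X$ if $Y$ is a positive multiple of $X$. Since scale is invisible, codes are taken to be unit vectors. Put $d_P=2P-7$.

A *frame* is a pair $u=(c,g)$. Its *scene* is $X_u=A(c)g$, and its *image* is $F(u)=\pi(X_u)$. Frames are measured by $d$-dimensional volume on $\mathcal C$ times Haar measure on $G$.

***The model-free ACS theorem:*** Let $\mathcal C$ be any tame code set with $d\le d_P$. Almost every dictionary $A$ has the following property. Let $\mathcal B\subset\mathbb R^{n\times3}$ be any set of shapes with $(d+1)$-dimensional Hausdorff measure zero. Then for almost every frame $u$, all $Y\in\mathcal B$ and all $h\in G$,

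$$\pi(Yh)=\pi(X_u)\quad\Longrightarrow\quad Yh\simeq X_u. \tag{1}$$

The bound is sharp for every $\mathcal C$. There is a fixed set $\mathcal B$ of dimension $d_P+1$ which, for almost every $A$, reproduces almost every image with a wrong scene. So the conclusion fails whenever $d>d_P$.

The theorem says that low dimension alone determines 3D structure. The competing family $\mathcal B$ need not be linear, sparse or smooth, or be related to $\mathcal C$ in any way. Any locally Lipschitz decoder with $d$ latent variables that reproduces the images has found the true scenes, whatever its architecture or size. No narrower decoder can reproduce the images, so $d$ need not be known. The landmarks may also be unlabeled or occluded: the visible ones are recovered whenever their number satisfies the hypotheses on $P$.

For orthographic cameras the conclusion is stable. Let $\|\cdot\|$ be the Frobenius norm, and put $\operatorname{err}(Y,X)=\min(\|Y-X\|,\|Y-XD\|)$.

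***The stable ACS theorem:*** Let the camera be orthographic and $d\le 2P-6$. The following holds for almost every $A$ and every probability density on frames. For all $\eta>0$ and $\Gamma\ge1$ there is a constant $\Lambda$ with this property. If $0<\epsilon\le1$ and $\mathcal B$ is covered by at most $\Gamma\epsilon^{-d}$ balls of radius $\epsilon$ with centers of norm at most $\Gamma$, then with probability at least $1-\eta$ the frame $u$ satisfies, for all $Y\in\mathcal B$ and $h\in G$,

$$\|\pi(Yh)-F(u)\|\le\epsilon\quad\Longrightarrow\quad \operatorname{err}(Yh,X_u)\le\Lambda\epsilon. \tag{2}$$

This leads to an algorithm that uses no shape model. Its inputs are images $W_1,\dots,W_N$, a tolerance $\epsilon$, and a bound $\Gamma\ge1$ on the norms of the true shapes. Take an $\epsilon$-net $\mathcal N$ of the ball of radius $\Gamma$, with at most $(3\Gamma/\epsilon)^{3n}$ points. Say that $Y$ *fits* $W_i$ if $\|\pi(Yh)-W_i\|\le3\epsilon$ for some rotation $h$. Repeatedly choose the $Y\in\mathcal N$ that fits the most remaining images, output the corresponding scenes $Yh$, and remove those images.

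***Corollary:*** In the setting of the stable theorem, for every $\eta\in(0,1)$ there is a constant $\Lambda$ with the following property. Let $0<\epsilon\le1/4$, draw $N\ge\Lambda\epsilon^{-d}\log(1/\epsilon)$ independent frames, and perturb each image arbitrarily by at most $\epsilon$. With probability at least $1-2e^{-\eta^2N}$, the algorithm recovers all but $5\eta N$ scenes with error at most $\Lambda\epsilon$.

The constants are not explicit, and the algorithm is exponential in $P$. The results concern generic dictionaries, so they do not certify a particular constrained one, such as an exact skeleton.

When $d=0$, the first theorem is uniqueness of rigid structure from motion, which goes back to Ullman [7]. Its form follows the ACS (adaptive compressed sensing) theorem of Hillar and Sommer [2], the stable version of Garfinkle and Hillar [3], and the block version of Kong and Lucey [1], who applied block sparse coding to structure from motion [4]. In those theorems the competitor is another sparse dictionary. In the low-rank uniqueness results [8, 9, 10] it is another linear model, and rank $K$ requires at least $3K$ landmarks. Nonlinear shape models are used in [5, 6, 11], and Wang and Lucey [6] leave uniqueness for their autoencoder model open. Tachella, Chen and Davies [13] identify general low-dimensional signal sets, but their sufficient conditions need generic measurement operators, which cameras are not.

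Three ideas are borrowed. Grouping frames into nearly rigid clusters is due to [11, 12]. Testing a reconstruction by its views from new directions appears in [14]. Differentiating a supposed generic ambiguity is the method of Terracini's lemma and of Connelly's global rigidity theorem [15].

## 2. Proof of the Model-Free ACS Theorem

We use four standard facts about tame sets [16].

- **(T1)** A set described by a first-order formula in tame sets is tame.
- **(T2)** A tame set is a finite union of cells, which are connected $C^1$ manifolds. The cells can be chosen so that a given tame map is $C^1$ on each. In particular, a tame set has null boundary, and it has interior if it has positive measure. Tame maps do not increase dimension. The dimension of a tame family is at most that of its base plus that of its largest fiber.
- **(T3)** A point can be chosen tamely from each member of a tame family of nonempty sets.
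- **(T4)** Let $Z\subset\mathbb R^a\times\mathbb R^b$ be tame, with fibers over $\mathbb R^a$ of dimension at most $e$. Each cell of $Z$ is mapped diffeomorphically onto a cell by keeping the first $a$ coordinates and at most $e$ others.

The cells of $\mathcal C$ of dimension below $d$ carry no measure, and the others can be treated separately. So we assume that $\mathcal C$ is a $C^1$ manifold. Put $\gamma=\dim G$. The hypothesis $d\le d_P$ says exactly that $d+\gamma$ is smaller than the dimension of the image space, which is $2P-2$ or $2P$.

We begin with the simple case of one shape under an orthographic camera, a version of Ullman's theorem. Parametrize nearby views by

$$Q(m)=\begin{bmatrix}(I_2-mm^T)^{1/2}\\ m^T\end{bmatrix},\qquad m\in\mathbb R^2,\quad |m|<1 .$$

The columns of $Q(m)$ are orthonormal, and different $m$ give different planes. Let $X=[W,z_0]$ have rank three, and let $Y=[W,z]$ have the same image $W$. Suppose that for two distinct nonzero $m$ we have $YQ(m)=\rho XR$, where the scalar $\rho$ and the matrix $R$ with orthonormal columns may depend on $m$. We show that $Y\simeq X$.

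The equation puts $z$ in the column space of $X$. Hence $Y=XT$ with $Te_1=e_1$, $Te_2=e_2$ and $TQ(m)=\rho R$. The quadratic form $|Tv|^2-|v|^2$ vanishes on the plane of $Q(0)$, and equals $(\rho^2-1)|v|^2$ on the plane of $Q(m)$. These planes share a line, so $\rho^2=1$. The form therefore vanishes on three distinct planes, and so is zero. Thus $T$ is orthogonal, which gives $T\in\{I,D\}$.

For a deforming object, each view of a false scene could come from a different true shape. The next proposition excludes this.

Call a frame $u$ *regular* if $dF$ is injective at $u$ and $X_u$ has rank three. For the pinhole camera, also require every landmark of $X_u$ to have nonzero third coordinate. Say that a scene $Y$ *mimics* $u$ if, for every neighborhood $U$ of $u$, we have $\pi(Yh)\in F(U)$ for all $h$ close enough to the identity. In that case $\pi(Y)=F(u)$.

***Proposition:*** Let $d\le d_P$ and fix a frame $u_0=(c_0,g_0)$. For almost every $A$, the frame $u_0$ is regular, and every scene $Y$ that mimics it satisfies $Y\simeq X_{u_0}$.

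*Proof for the orthographic camera.* Regularity is Lemma 1 below. Replacing each $A_k$ by $A_kg_0$, assume $g_0=I$. We write $F_A$ to show the dependence on $A$.

Suppose the dictionaries that admit a false mimic have positive measure. By (T1) and (T2), they contain an open set $\mathcal A$ on which $u_0$ is regular. After shrinking $\mathcal A$, the map $(A,u)\mapsto(A,F_A(u))$ is an embedding of $\mathcal A\times U$ for some tame neighborhood $U$ of $u_0$.

By (T3), choose for each $A\in\mathcal A$ a false mimic $Y=[W,z]$, where $W=F_A(u_0)$, and a radius $\delta>0$ such that $YQ(m)\in F_A(U)$ for $|m|<\delta$. Shrink $\mathcal A$ again so that $z$ is $C^1$ in $A$ and $\delta$ is bounded below. Inverting the embedding gives frames $u(A,m)$, of class $C^1$ in $(A,m)$, with $u(A,0)=u_0$. Let $c$ be the code of this frame and $R$ the first two columns of its rotation. Then

$$A(c)R=W(I-mm^T)^{1/2}+zm^T. \tag{3}$$

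Fix $A\in\mathcal A$ and a vector $\lambda\perp c_0$, and put $f(m)=\lambda^Tc(m)$. For $E\in\mathbb R^{n\times3}$, differentiate (3) in the direction $\dot A_k=\lambda_kE$. This direction does not change $W$. It changes $z$ at a rate $\zeta(E)$ that is linear in $E$ and independent of $m$. We obtain

$$f(m)ER(m)-\zeta(E)m^T\in\operatorname{im}dF_A\big(u(A,m)\big).$$

The space on the right has dimension $d+3<2n$, so Lemma 2 below applies. Write

$$R(m)=\begin{bmatrix}M\\ r^T\end{bmatrix},\qquad \mu_t^T=m^T(M+tr^T)^{-1}\quad(t\in\mathbb R^2).$$

Decompose $c(m)=\rho(m)c_0+\bar c(m)$ with $\bar c\perp c_0$, and let $\Xi\in\mathbb R^{K\times2}$ be the derivative of $\bar c$ at $0$. Applying Lemma 2 to a basis of vectors $\lambda$ gives, for small $m$,

$$\bar c(m)=\Xi\mu_0=\Xi\mu_{e_1}. \tag{4}$$

Put $\mu=\mu_0$. Its derivative at $m=0$ is the identity, so $\mu$ is a local coordinate.

Suppose first that $\Xi$ has rank at most one. Then $c(m)=\rho(m)c_0$ along a curve through $0$. Equation (3) and the simple case give $Y\simeq X_{u_0}$, a contradiction.

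Suppose next that $\Xi$ has rank two. By (4), $\mu_0=\mu_{e_1}$, so $\mu^TM=\mu^T(M+e_1r^T)$. Hence $(\mu^Te_1)r=0$. By continuity $r=0$ near $0$, and so $M$ is orthogonal. Multiply (3) on the right by $M^T$, and on the left by a left inverse $W^+$ of $W$. This gives

$$\rho I+S(\mu)=(I-mm^T)^{1/2}M^T,\qquad S(\mu)=W^+\big(\pi(A(\Xi\mu))-z\mu^T\big).$$

The map $S$ is linear and $\mu=Mm$. Therefore

$$(\rho I+S)^T(\rho I+S)=I-\mu\mu^T. \tag{5}$$

Since $\rho(0)=1$, the first-order terms of (5) show that $S(\mu)+S(\mu)^T$ is a scalar matrix for every $\mu$. Thus $\rho I+S$ is a scalar matrix plus a skew $2\times2$ matrix, and the left side of (5) is scalar. The right side is not scalar when $\mu\ne0$. This is again a contradiction. ∎

*Proof for the pinhole camera.* Regularity is again Lemma 1. For a positive integer $q$, put

$$\tau_0=0,\qquad \tau_i=\big((q+i)^{-1},(q+i)^{-2},0\big)^T\quad(1\le i\le K).$$

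No three of these points are collinear. Suppose $Y$ mimics the regular frame $u_0$. For large $q$ there are frames $u_i=(c_i,R_i,t_i)$ with $F(u_i)=\pi(Y+\mathbf 1\tau_i^T)$, and they tend to $u_0$ as $q\to\infty$. In particular, no $R_i^TR_j$ is a half-turn.

Let $\ell\in\{1,\dots,K\}$ be the first index at which $c_\ell$ depends linearly on the earlier codes. Write the relation as $\sum_{i\in I}\alpha_ic_i=0$, with $\alpha_\ell=1$ and all $\alpha_i\ne0$. Then $|I|\ge2$.

Consider one landmark. Let $M\in\mathbb R^{3\times K}$ hold its positions in the blocks of $A$, and let $y\in\mathbb R^3$ be its position in $Y$. Equality of the images gives scalars $s_i>0$ with

$$Mc_i=R_i\big(s_i(y+\tau_i)-t_i\big),\qquad 0\le i\le\ell. \tag{6}$$

The relation among the codes then gives

$$\sum_{i\in I}\alpha_is_iR_i(y+\tau_i)=b,\qquad b=\sum_{i\in I}\alpha_iR_it_i. \tag{7}$$

Call the tuple $(u_1,\dots,u_\ell)$ *exceptional* if $I=\{j,\ell\}$ for some $j$, $R_j=R_\ell$, and $b=\kappa R_\ell(\tau_\ell-\tau_j)$ for some scalar $\kappa$.

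We show that almost no dictionary admits a non-exceptional tuple. Fix $q$, $\ell$ and such a tuple. By Lemma 3 below, the solutions $(y,s_0,\dots,s_\ell)$ of (7) have dimension at most $\ell+1$. Through (6), they determine $(Mc_0,\dots,Mc_{\ell-1})$. These codes are independent, so the admissible matrices $M$ have codimension at least $3\ell-(\ell+1)=2\ell-1$. This holds for each of the $P$ landmarks, so the admissible dictionaries have codimension at least $P(2\ell-1)$.

Now let the tuple vary. Each of $u_1,\dots,u_{\ell-1}$ has $d+6$ parameters. The frame $u_\ell$ has at most $(\ell-1)+6$, because $c_\ell$ is a unit vector in an $\ell$-dimensional space. Since $d\le2P-7$ and $P\ge7$, the total is at most

$$(\ell-1)(d+7)+6\le2P(\ell-1)+6<P(2\ell-1).$$

So these dictionaries form a null set. We discard it for all $q$ and $\ell$.

For every remaining dictionary the tuple is exceptional, and (7) becomes

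$$(\alpha_js_j+\kappa)(y+\tau_j)+(s_\ell-\kappa)(y+\tau_\ell)=0 .$$

The vectors $y+\tau_j$ and $y+\tau_\ell$ are distinct, and by regularity they have the same nonzero third coordinate. They are therefore independent, so $s_\ell=\kappa$ for every landmark. Thus $X_{u_\ell}\simeq Y+\mathbf 1\tau_\ell^T$. Letting $q\to\infty$ gives $X_{u_0}\simeq Y$. ∎

***Lemma 1:*** If $d\le d_P$, each frame $u=(c,g)$ is regular for almost every $A$.

*Proof.* Each requirement is the nonvanishing of a polynomial in $A$. For the pinhole camera this uses that the kernel of $d\pi$ is given by $x_p\times\dot x_p=0$ at every landmark $x_p$. So one example suffices. Since $c\ne0$, we may take $X=X_u$ generic.

For the orthographic camera, consider changes of pose, together with the direction $c$ if it is tangent to $\mathcal C$. They change the image by $\pi(X(\rho I+\Omega))$ with $\Omega$ skew. Since $X$ has rank three, this vanishes only if $\rho=0$ and $\Omega=0$.

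For the pinhole camera, $c$ is not tangent to $\mathcal C$. A change of pose $(\omega,t)$ is invisible when $x\times(\omega\times x+t)=0$ at every landmark. For $(\omega,t)\ne0$ this is a nonzero polynomial in $x$. Each generic landmark therefore shrinks the space of invisible changes until it is zero, and six landmarks suffice.

In both cases, complete the tangent basis with code directions $a_i$ such that $c,a_1,a_2,\dots$ are independent. The matrices $A(a_i)$ can be prescribed freely without changing $X$. Since $\pi$ is a submersion and the image space has dimension greater than $d+\gamma$, they can be chosen to make $dF$ injective. ∎

***Lemma 2:*** Let $f(m)\in\mathbb R$ and $R(m)=\begin{bmatrix}M\\ r^T\end{bmatrix}\in\mathbb R^{3\times2}$ be $C^1$ near $0\in\mathbb R^2$, with $f(0)=0$, $M(0)=I$ and $r(0)=0$. Let $\zeta:\mathbb R^{n\times3}\to\mathbb R^n$ be linear. Suppose that for every small $m$ the linear map

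$$E\mapsto f(m)ER(m)-\zeta(E)m^T$$

is not onto $\mathbb R^{n\times2}$. Then for each $t\in\mathbb R^2$ and all sufficiently small $m$,

$$f(m)=m^T(M+tr^T)^{-1}\nabla f(0).$$

*Proof.* Put $\mu^T=m^T(M+tr^T)^{-1}$. The derivative of $\mu$ at $0$ is the identity, so we may regard $f$ as a function of $\mu$ in a small ball, with the same gradient at $0$.

Restrict the map to $E=Z[I_2,t]$ with $Z\in\mathbb R^{n\times2}$, and multiply on the right by $(M+tr^T)^{-1}$. The resulting endomorphism

$$Z\mapsto fZ-L_\mu Z,\qquad L_\mu Z=\zeta(Z[I_2,t])\,\mu^T,$$

is singular. Hence $f(\mu)$ is an eigenvalue of $L_\mu$.

Since $L_{s\mu}=sL_\mu$, the continuous function $s\mapsto f(s\mu)/s$ on $(0,1]$ takes values in the finite spectrum of $L_\mu$. It is therefore constant. Letting $s\to0$ gives $f(\mu)=\mu^T\nabla f(0)$. ∎

***Lemma 3:*** Let $k\ge2$. Let $R_1,\dots,R_k$ be rotations such that no $R_i^TR_j$ is a half-turn, and let $\tau_1,\dots,\tau_k$ be distinct points with no three collinear. The solutions $(y,\sigma)\in\mathbb R^3\times(\mathbb R\setminus\{0\})^k$ of

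$$\sum_i\sigma_iR_i(y+\tau_i)=b$$

have dimension at most $k$, unless $k=2$, $R_1=R_2$ and $b$ is a multiple of $R_2(\tau_2-\tau_1)$.

*Proof.* Put $L=\sum_i\sigma_iR_i$. If $L$ has corank $j$, the solutions $y$ form an affine space of dimension $j$ or the empty set. It suffices to show, for $j=1,2,3$, that the $\sigma$ of corank $j$ that admit a solution have codimension at least $j$.

For $j=1$, this holds because $\det L$ is a nonzero polynomial.

Corank two cannot occur when all $R_i$ are equal. Suppose they are not all equal, and that the $\sigma$ of corank two have dimension at least $k-1$. Put $L'=\sum_{i\ge2}\sigma_iR_1^TR_i$. Since $-\sigma_1$ is an eigenvalue of $L'$, forgetting $\sigma_1$ is finite-to-one on this set, so its image has interior. On that image $L'$ is a scalar matrix plus a matrix of rank one, so $I,L',L'^2$ are linearly dependent. This is a polynomial condition, and hence it holds for all $\sigma$. Each $R_1^TR_i$ then has at most two distinct eigenvalues, so it is the identity or a half-turn. This is a contradiction.

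For $j=3$, the vector $\sigma$ must satisfy $\sum_i\sigma_iR_i[I,\tau_i]=[0,b]$. When $k=2$, this forces $R_1=R_2$ and $\sigma_1=-\sigma_2$, which is the excluded case. When $k\ge3$, it is enough to show that the first three matrices $R_i[I,\tau_i]$ are independent.

Suppose $\sum_{i\le3}\beta_iR_i[I,\tau_i]=0$ nontrivially. At least two $\beta_i$ are nonzero, and we claim that the corresponding rotations coincide. This is clear if exactly two are nonzero. If all three are, then $\beta_1R_1+\beta_2R_2$ is a multiple of a rotation, so $R_1^TR_2+R_2^TR_1$ is scalar. Its eigenvalues are $2$ and $2\cos\theta$, where $\theta$ is the angle of $R_1^TR_2$. Hence $R_1=R_2$, and likewise $R_1=R_3$. The relation is therefore an affine dependence among $\tau_1,\tau_2,\tau_3$, which is impossible. ∎

***Proof of the model-free ACS theorem:*** The pairs $(A,u)$ that satisfy the conclusion of the Proposition form a tame set. By Fubini's theorem, for almost every $A$ the conclusion holds at almost every frame. By (T2), it then holds on an open set of frames with null complement. Fix such an $A$.

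Cover this open set by countably many tame open subsets $U$ on which $F$ is a bi-Lipschitz embedding. It suffices to treat one of them. When $\pi(Yh)\in F(U)$, let $u(Y,h)\in U$ be the frame with that image. Define the tame set of false explanations

$$Z=\{(Y,h):\ \pi(Yh)\in F(U),\ \ Yh\not\simeq X_{u(Y,h)}\}.$$

***Claim:*** For every shape $Y$, the fiber $\{h:(Y,h)\in Z\}$ has dimension at most $\gamma-1$.

*Proof.* Otherwise the fiber has an interior point $h$ in $G$. The inverse of $F|_U$ is continuous, so $Yh$ mimics $u(Y,h)$. The Proposition gives $Yh\simeq X_{u(Y,h)}$, contrary to the definition of $Z$. ∎

By the Claim and (T4), the frames of $U$ at which (1) fails lie in finitely many locally Lipschitz images of subsets of $\mathcal B\times\mathbb R^{\gamma-1}$. Cover $\mathcal B$ by balls of radii $r_i$ with $\sum r_i^{d+1}$ arbitrarily small. The product of the $i$-th ball with a unit cube is covered by $O(r_i^{1-\gamma})$ sets of diameter $O(r_i)$. Hence $\mathcal B\times\mathbb R^{\gamma-1}$ has $(d+\gamma)$-dimensional measure zero, and so do the failing frames. This proves (1).

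The same covering, applied to $\mathcal B\times G$, shows that a family of dimension less than $d$ reproduces only a null set of frames. For unlabeled landmarks, replace $\mathcal B$ by the union of its finitely many relabelings. For occlusion, apply the theorem to each of the finitely many admissible sets of visible landmarks. Passing to such a set is a surjective linear map on dictionaries and a Lipschitz map on $\mathcal B$.

It remains to prove sharpness. For the orthographic camera, let $\mathcal B$ be the linear space of planar shapes

$$\begin{bmatrix}sI_2&0\\ B&0\end{bmatrix},\qquad s\in\mathbb R,\quad B\in\mathbb R^{(n-2)\times2}.$$

Its dimension is $2P-5$. For almost every dictionary and frame, the scene has rank three and the top $2\times2$ block $W'$ of its image is invertible. Let $W''$ be the remaining rows of the image, let $s$ be the largest singular value of $W'$, and put $M=W'/s$. Then $I-M^TM=rr^T$ for some $r$, so $\begin{bmatrix}M\\ r^T\end{bmatrix}$ extends to a rotation. Under this rotation, the shape with $B=W''M^{-1}$ reproduces the image. It is planar, so it is wrong.

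For the pinhole camera, fix one triangle for each admissible triple of rational side lengths. Let $\mathcal B$ consist of the shapes whose first three landmarks form such a triangle, and whose other landmarks lie on a sphere of integer radius centered at the first. Its dimension is $2(P-3)=2P-6$.

Consider an image whose first three rays $w_1,w_2,w_3$ are distinct. At depths $(1,1,1)$, the squared side lengths have the independent gradients $2(1-w_i^Tw_j)(e_i+e_j)$. Some nearby depths therefore give rational sides. Every large sphere about the first vertex encloses the camera, so it meets all the other rays. This gives infinitely many inequivalent scenes with the required image, and at most one of them is correct. ∎

## 3. Proof of the Stable ACS Theorem

The camera is now orthographic. We first need an infinitesimal form of the Proposition. For a code $c$, put $X=A(c)$ and

$$T=\{A(a)+X\Omega:\ a\text{ tangent to }\mathcal C\text{ at }c,\ \ \Omega\text{ skew}\}.$$

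Then $\operatorname{im}dF(c,h)=\pi(Th)$ for every rotation $h$.

***Lemma 4:*** Let $d\le2P-6$ and fix $c$. For almost every $A$, if $\pi(Eh)\in\pi(Th)$ for a set of rotations $h$ of positive measure, then $E\in T$.

*Proof.* By Lemma 1, assume that $(c,I)$ is regular. Linear dependence of $\pi(Eh)$ and the $d+3$ columns of $dF(c,h)$ is an analytic condition on $h$. It holds on a set of positive measure, so it holds on all of $SO(3)$. Hence $\pi(Eh)\in\pi(Th)$ whenever $dF(c,h)$ is injective. Subtracting an element of $T$, we may assume $E=ze_3^T$.

Suppose a nonzero such $z$ exists for a set of dictionaries of positive measure. By (T1)–(T3), choose it as a $C^1$ function on an open set of dictionaries. Put $R(m)=\begin{bmatrix}I\\ m^T\end{bmatrix}$. Locally in $A$ and for small $m$, the equation

$$(A(a)+X\Omega)R(m)=zm^T$$

has a unique solution $(a,\Omega)$. This solution is $C^1$ in $(A,m)$ and vanishes at $m=0$.

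Differentiate in the direction $\dot A_k=\lambda_kE'$, where $\lambda\perp c$. With $f=\lambda^Ta$ and $\zeta(E')=\dot z$, we get $fE'R-\zeta(E')m^T\in TR(m)$, a proper subspace. Lemma 2 with $t=0$ and $t=e_1$ gives

$$f(m)=m^T\nabla f(0)=\frac{m^T\nabla f(0)}{1+m_1}.$$

Thus $f=0$ for every such $\lambda$, and $a=\rho(m)c$. It follows that $z=Xb$ for some $b\in\mathbb R^3$, and that $(\rho I+\Omega)R=bm^T$. For every $w\in\mathbb R^2$ this implies

$$\rho\,|Rw|^2=(b^TRw)(m^Tw).$$

Taking $w\perp m$ gives $\rho=0$. Then $b^TR(m)=0$ for all small $m\ne0$, so $b=0$. This contradicts $z\ne0$. ∎

***Proof of the stable ACS theorem:*** By Fubini's theorem and (T2), for almost every $A$ the conclusions of the Proposition and Lemma 4 hold on an open set of frames with null complement. Cover probability at least $1-\eta/2$ by finitely many compact tame sets $V$. Choose each inside an open subset $U$ of these good frames on which $F$ is bi-Lipschitz and $u\mapsto X_u$ is Lipschitz. The law of the frames has a density. It therefore suffices to show that the volume of the frames in $V$ violating (2) tends to zero as $\Lambda\to\infty$, uniformly in $\epsilon$ and $\mathcal B$.

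For $\|Y\|\le\Gamma$, consider the pairs $(h,u)\in G\times V$ with

$$\|\pi(Yh)-F(u)\|\le3\epsilon,\qquad \operatorname{err}(Yh,X_u)>\Lambda\epsilon. \tag{8}$$

Let $H(Y,\epsilon,\Lambda)$ be the set of rotations $h$ that occur in such a pair.

***Claim:*** $\sup_{Y,\epsilon}\operatorname{vol}H(Y,\epsilon,\Lambda)\to0$ as $\Lambda\to\infty$.

*Proof.* Otherwise there are $\Lambda_j\to\infty$, $Y_j\to Y$ and $\epsilon_j$ such that the sets $H_j=H(Y_j,\epsilon_j,\Lambda_j)$ have volume bounded below. The errors in (8) are bounded, so $\epsilon_j\to0$.

The sets $H_j$ lie in shrinking neighborhoods of the compact tame set $\{h:\pi(Yh)\in F(V)\}$. This set has null boundary, and its interior has finitely many components. After passing to a subsequence, there is one component $\mathcal O$ for which $\operatorname{vol}(H_j\cap\mathcal O)$ is bounded below.

For $h\in\mathcal O$, let $u(h)\in V$ be the frame with image $\pi(Yh)$. Pick $h_0\in\mathcal O$, and let $c$ be the code of $u(h_0)$. The scene $Yh_0$ mimics $u(h_0)$, so $Y=A(c)S$ for an orthogonal matrix $S$. Replace $Y_j$ by $Y_jS^{-1}$, and replace each $h$ by whichever of $Sh$ and $ShD$ is a rotation. This preserves images, errors and volume. Now $Y=A(c)$ and $u(h_0)=(c,h_0)$. The identity $u(h)=(c,h)$ holds on a closed subset of $\mathcal O$. This subset is also open, because $F$ is injective on $U$. So the identity holds on all of $\mathcal O$.

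The map $(c',k)\mapsto A(c')k$ is an immersion at $(c,I)$, with tangent space $T$. Taking nearest points on a small piece of its image, write

$$Y_j=A(c_j)k_j+\delta_jE_j,\qquad \|E_j\|=1,\quad \delta_j\ge0,\quad (c_j,k_j)\to(c,I).$$

Let $h\in H_j\cap\mathcal O$, and let $u_j$ be its partner in (8). For large $j$, the frame $u'_j=(c_j,k_jh)$ lies in $U$, and

$$F(u_j)-F(u'_j)=\delta_j\pi(E_jh)+O(\epsilon_j). \tag{9}$$

Hence $u_j$ and $u'_j$ are at distance $O(\epsilon_j+\delta_j)$, and

$$\Lambda_j\epsilon_j<\operatorname{err}(Y_jh,X_{u_j})=O(\epsilon_j+\delta_j).$$

It follows that $\delta_j>0$ and $\epsilon_j/\delta_j\to0$. Along a further subsequence, $E_j$ tends to a unit matrix $E\perp T$.

The rotations that lie in infinitely many of the sets $H_j\cap\mathcal O$ have positive measure. For each of them, divide (9) by $\delta_j$ and pass to a limit. Since $F$ is $C^1$, we get $\pi(Eh)\in\operatorname{im}dF(c,h)$. Lemma 4 gives $E\in T$, a contradiction. ∎

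Now let $Y$ be the center of one ball in the cover of $\mathcal B$. Let $V_Y$ be the set of frames in $V$ at which some shape in this ball violates (2) with the constant $\Lambda+2$.

For each $u\in V_Y$, condition (8) holds on a ball of rotations of radius $\epsilon/\Gamma$. This ball has volume at least a constant times $\epsilon^3$. For each $h$, the frames satisfying (8) form a set of diameter $O(\epsilon)$, and hence of volume $O(\epsilon^{d+3})$. Computing the volume of the set of pairs in both orders gives

$$\operatorname{vol}V_Y=O\big(\epsilon^d\operatorname{vol}H(Y,\epsilon,\Lambda)\big).$$

The implied constant does not depend on $Y$, $\epsilon$ or $\Lambda$. Summing over at most $\Gamma\epsilon^{-d}$ balls and applying the Claim proves the theorem. ∎

***Proof of the Corollary:*** Choose compact subsets of the $d$-dimensional cells of $\mathcal C$ that together carry probability at least $1-\eta$. Their shapes lie within $2\epsilon$ of some $J=O(\epsilon^{-d})$ points of $\mathcal N$. By Hoeffding's inequality, these points fit all but $2\eta N$ images, except with probability $e^{-2\eta^2N}$.

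Whenever $r$ images remain, one of these $J$ points fits at least $(r-2\eta N)/J$ of them, and the greedy choice does at least as well. After $J'=\lceil J\log(1/\eta)\rceil$ rounds, at most $3\eta N$ images remain.

Each output scene reproduces its noiseless image to within $4\epsilon$. Fix a list of $J'=O(\epsilon^{-d})$ points of $\mathcal N$, and apply the stable theorem to it with tolerance $4\epsilon$. The constant in (2) can be taken independent of the list and of $\epsilon$, and a frame violates (2) with probability at most $\eta$. By Hoeffding's inequality and a union bound, the probability that some list has more than $2\eta N$ violating frames is at most

$$|\mathcal N|^{J'}e^{-2\eta^2N}\le e^{-\eta^2N},$$

provided the constant in the lower bound on $N$ is large enough. This covers the list chosen in the first $J'$ rounds. Hence all but $3\eta N+2\eta N$ scenes have error $O(\epsilon)$. ∎
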